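\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\SB}{\mathsf{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Regularity of Quantum Bellman Equations]{Regularity of Quantum Bellman Equations:\\ Incompatible Measurements, Smooth Feedback and Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic programming gives an optimal feedback for a continuously observed quantum system whenever the Bellman equation for its posterior state has a classical solution. This equation is degenerate, and such a solution is usually assumed. We prove that it exists for finite-level systems with diffusive observation, Hamiltonian control and quadratic control cost, under one algebraic condition. Up to a scalar, each skew-Hermitian control generator must be a real linear combination of the observed coupling operators and their pairwise commutators. The solution is then infinitely differentiable on the whole state space, boundary included, for any finite horizon, free Hamiltonian, unobserved decoherence and smooth state costs. From every initial state the optimal control is unique and is a smooth function of the filter. Double commutators cannot be admitted. For levels coupled by skew-symmetric operators along a graph, the equation is classically solvable for all such costs and all coupling strengths exactly when the two controlled levels are at distance at most two.
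\end{abstract}

\maketitle

\section{Introduction}

It is now possible to monitor noncommuting observables of one quantum system simultaneously \cite{HG}. Belavkin's theory \cite{Bel88,Bel07,GBS} describes how such a record should be used for control. A quantum filter turns the record into a posterior state. The control is then read off from the gradient of a function on states which solves a Bellman equation.

The last step is conditional. Corollary 2 of \cite{Bel07} assumes a solution with two continuous derivatives in the state. The separation theorem of Bouten and van Handel \cite{BvH} also assumes a sufficiently regular solution. For recent work on dynamic programming and verification for quantum filters see \cite{CAAL,Sri}. Belavkin remarks in \cite{Bel07} that regular solutions are rare, and for that reason turns to linear Gaussian models.

The difficulty is geometric. The states of a $d$-level system fill $d^2-1$ dimensions, while $m$ detectors diffuse them in only $m$ directions. The equation is quadratic in the derivatives along the control directions. Where these directions are not diffused, one expects shocks, as for the Burgers equation with transverse viscosity \cite{CGM}. The uniformly parabolic theory \cite{FS} does not apply. The closest degenerate theory known to us is that of Crisan and Delarue \cite{CD}, where the nonlinearity contains only derivatives along the noise. Here this corresponds to control generators in the real span of the observed couplings. That never happens when the couplings are Hermitian and the control is nontrivial.

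In this paper we show that the \emph{commutators} of the observed couplings also prevent shocks. If $L_1,\dots,L_m$ are these couplings and $F_j$ are the control Hamiltonians, our condition is
\begin{equation}\label{C}
\ii F_j\in \operatorname{span}_{\mathbb R}\{L_i,\ [L_i,L_k]:1\le i,k\le m\}+\mathbb C 1\qquad\text{for all } j .
\end{equation}
Consider finite-level systems with diffusive observation and quadratic control cost. Theorem \ref{main} states that (\ref{C}) gives a global smooth solution, with no smallness assumption. Theorem \ref{shock} shows that this becomes false if double commutators are added to the span.

A commutator direction is critical. In time $r$ the L\'evy area of the record moves the state along it by an amount of order $r$, and so does the control. Neither effect is a small perturbation of the other. The same balance occurs for equations with dissipation $(-\Delta)^{1/2}$. There regularity was proved by Kiselev, Nazarov and Shterenberg \cite{KNS} and by Silvestre \cite{Sil}, while weaker dissipation allows shocks \cite{ADV,KNS}. We follow \cite{Sil} in first seeking a H\"older estimate for the feedback, but the nonlocal argument used there is not available.

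Instead we compare two records with equal endpoints and different areas. Couplings of Brownian motion together with its area go back to \cite{BCK}, and nonadapted ones are used for gradient estimates in \cite{BGM}. Our coupling does not try to make the two trajectories meet. It pushes them apart in a chosen direction, where the semiconcavity of the optimal cost gives a favourable sign. The integration by parts formula of Kusuoka and Stroock \cite{KS,Kus} then raises the resulting H\"older bound to a Lipschitz bound.

\subsection{Model example: monitored spins}

Take $N$ qubits with an arbitrary interaction Hamiltonian and arbitrary Markovian decoherence. Monitor $\sigma_x,\sigma_y,\sigma_z$ on each qubit, with any positive strengths and efficiencies, and control each qubit by a magnetic field at quadratic cost. Since $[\sigma_x,\sigma_y]=2\ii\sigma_z$, and cyclically, condition (\ref{C}) holds. The Bellman equation has $3N$ noises in $4^N-1$ variables, and yet its solution is smooth. Monitoring $\sigma_x$ and $\sigma_y$ is enough if the fields are along $z$.

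\subsection{A feedback example with a shock}

Arrange several levels in a ring. Let one link carry a controlled real rotation and each of the others an observed random real rotation. With three levels the control generator is a commutator, and the optimal feedback is smooth however weak the noise is. With four levels it is a double commutator. The noises still generate all real rotations, but for weak noise and a suitable linear terminal cost there is no classical solution.

\section{Quantum Filtering and Optimal Feedback Control}

\subsection{Controlled filtering equations}

Let $E$ be the space of Hermitian $d\times d$ matrices, with scalar product $\la X,x\ra=\tr Xx$. Let $\mathcal C\subset E$ consist of the nonzero positive matrices, and let $\St\subset\mathcal C$ consist of the states. Put $\hat x=x/\tr x$. All finite-dimensional spaces carry Euclidean norms $|\cdot|$.

We are given $H,F_1,\dots,F_q\in E$ and matrices $L_1,\dots,L_{m'}$, of which the first $m$ are observed. Define
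\begin{gather*}
Ax=-\ii[H,x]+\sum_{i\le m'}\big(L_ixL_i^*-\tfrac12\{L_i^*L_i,x\}\big),\\
B_jx=-\ii[F_j,x],\qquad M_ix=L_ix+xL_i^*,\qquad A_a=A+\sum_j a_jB_j .
\end{gather*}
From now on the channel indices $i,k$ run over $1,\dots,m$. With control $a$ and output $Y$, the posterior state obeys the diffusive Belavkin equation
\[
\dd\varsigma=A_a\varsigma\,\dd s+\sum_i\delta^i(\varsigma)\big(\dd Y_i-\tr(M_i\varsigma)\,\dd s\big),\qquad
\delta^i(\varsigma)=M_i\varsigma-\tr(M_i\varsigma)\,\varsigma .
\]
This covers the coherent control model of \cite{Bel07} without scattering. A detector of efficiency $\eta$ on a channel $L$ is represented by an observed coupling $\sqrt\eta L$ and an unobserved coupling $\sqrt{1-\eta}\,L$.

We use the standard linear form of the filter \cite{BG,BvH}. Expectations $\EE$ refer to a filtered probability space on which $Y$ is a Wiener process. A \emph{control} is a progressive $\mathbb R^q$-valued process with $\int|a_s|^2\dd s<\infty$ almost surely. The filtration may exceed that of $Y$, so randomized strategies are allowed. For a starting time $t$ let
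\begin{equation}\label{lin}
\dd\Phi_s=A_{a_s}\Phi_s\,\dd s+\sum_iM_i\Phi_s\,\dd Y_i,\qquad \Phi_t=I,\qquad x_s=\Phi_sx .
\end{equation}
The maps $\Phi_s$ are invertible and send $\mathcal C$ into itself. For $x\in\St$ the martingale $\tr x_s$ is the density of the physical probability, and $\hat x_s$ is the posterior state.

Each $B_j$ is antisymmetric on $E$, so the control is absent from the It\^o differential of $|\Phi_sh|^2$. Also $\tr x_s$ is the stochastic exponential of $\sum_i\int\tr(M_i\hat x_s)\dd Y_i$, whose integrands are bounded. Hence, on a finite horizon $T$,
\begin{equation}\label{mom}
\EE\sup_s|\Phi_s|^p+\EE\sup_s(\tr x_s)^{-p}\le C_p\qquad(x\in\St,\ 1\le p<\infty),
\end{equation}
with constants independent of the control. For a random quantity, the notation $O(r^\gamma)$ will mean that each of its $L^p$ norms, $p<\infty$, is at most $C_pr^\gamma$.

\subsection{The quantum state Bellman equation}

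A function on $\St$ or $[t_1,T]\times\St$ is \emph{smooth} if it is the restriction of a $C^\infty$ function. Fix $z_1,\dots,z_q\in E$ and smooth real functions $\ell,g$ on $\St$. Costs are extended to $\mathcal C$ homogeneously of degree one. Their gradients, and feedback laws, are homogeneous of degree zero. Put
\begin{gather*}
c(a,x)=\sum_j(a_j1-z_j)^2+\nabla\ell(x),\\
\mathsf J(t,x,a)=\EE\Big[\int_t^T\la c(a_s,x_s),x_s\ra\,\dd s+g(x_T)\Big].
\end{gather*}
Since $\la\nabla\ell(x),x\ra=\ell(x)$, this is the physical expectation of the running cost $\sum_j\tr[\varsigma(a_j-z_j)^2]+\ell(\varsigma)$ and the terminal cost $g(\varsigma)$. Linear $\ell$ and $g$ give operator-valued costs as in \cite{Bel07}. Nonlinear ones allow objectives such as purity. The Bellman equation is
\begin{equation}\label{bell}
-\partial_t\SB=\min_{a\in\mathbb R^q}\big\{\la c(a,\varsigma),\varsigma\ra+\la\nabla\SB,A_a\varsigma\ra\big\}+\frac12\sum_iD^2\SB[\delta^i(\varsigma),\delta^i(\varsigma)],
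\end{equation}
with $\SB(T,\cdot)=g$. A solution on $[t_1,T]\times\St$ is \emph{classical} if $\SB,\partial_t\SB,\nabla\SB$ and $D^2\SB$ are continuous up to the boundary.

We call $X=\nabla\SB$ the \emph{cost operator}. The minimum in (\ref{bell}) is attained at $u=U[X]$, where
\begin{equation}\label{law}
U[X]_j(t,x)=\la z_j,\hat x\ra-\tfrac12\la X(t,x),B_j\hat x\ra .
\end{equation}
Homogeneity gives $D^2\SB[x,\cdot]=0$, so (\ref{bell}) is equivalent to
\begin{equation}\label{hom}
|u|^2\tr x=\partial_t\SB+\la c(0,x),x\ra+\la X,Ax\ra+\frac12\sum_iD^2\SB[M_ix,M_ix].
\end{equation}

\begin{theorem}\label{main}
Suppose that the finite-level system above satisfies \eqref{C}. Then for every $T<\infty$ and all smooth $\ell,g$, equation \eqref{bell} has a smooth solution on $[0,T]\times\St$. It is the only classical solution and equals $\inf_a\mathsf J(t,x,a)$.

For every initial time and state, the filter closed by the smooth law $a_s=u(s,x_s)$ has a unique solution, which is adapted to the output. The resulting control is optimal, and every optimal control, randomized or not, agrees with it almost everywhere.
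\end{theorem}

The proof ends in Section 4, and condition (\ref{C}) is not used before that section. We begin with the usual verification argument \cite{Bel07,BvH}.

\begin{lemma}\label{ver}
If $\SB$ is a classical solution on $[t_1,T]$, then for every control and $t_1\le t\le r\le T$
\begin{multline}\label{id}
\EE\Big[\int_t^r\la c(a_s,x_s),x_s\ra\dd s+\SB(r,x_r)\Big]\\
=\SB(t,x)+\EE\int_t^r|a_s-u(s,x_s)|^2\tr x_s\,\dd s .
\end{multline}
The closed-loop equation has a pathwise unique strong solution. It gives the only optimal control, and $\SB=\inf_a\mathsf J$.
\end{lemma}

\begin{proof}
Apply It\^o's formula and complete the square. The stochastic integral is a martingale by (\ref{mom}). The maps $x\mapsto u_j(s,x)B_jx$ are Lipschitz on $\mathcal C$, uniformly in $s$. They remain so on $E$ if $u$ is extended to a bounded function of degree zero that is Lipschitz on the unit sphere. The resulting strong solution has the form (\ref{lin}), so it stays in $\mathcal C$. The rest follows from (\ref{id}).
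\end{proof}

\begin{lemma}\label{apr}
Every classical solution on $[t_1,T]$, $0\le t_1<T$, satisfies
\[
|X|\le K,\qquad |u|\le K,\qquad D^2\SB(t,x)[h,h]\le K|h|^2/\tr x .
\]
Here $K$ depends only on $d,m',q,T$ and on upper bounds for the given matrices and for the $C^2$ norms of $\ell,g$.
\end{lemma}

\begin{proof}
Let $x\in\St$ be invertible and let $a$ be the optimal control from $(t,x)$. The function $\mathsf J(t,\cdot,a)-\SB(t,\cdot)$ has an interior minimum at $x$. Thus $X=\nabla\mathsf J$ and $D^2\SB\le D^2\mathsf J$ there. Only $\ell$ and $g$ contribute to $D^2\mathsf J$, so (\ref{mom}) gives the Hessian bound. It also gives
\begin{equation}\label{Xb}
\sup|X(t,\cdot)|\le C+C\int_t^T\sup|u(s,\cdot)|^2\dd s .
\end{equation}
Both bounds extend to the boundary by continuity.

The system is autonomous and $\EE\tr x_s=1$. Minimizing (\ref{id}) therefore yields
\[
\sup_\St|\SB(t-\tau,\cdot)-\SB(t,\cdot)|\le\sup_\St|\SB(T-\tau,\cdot)-g| .
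\]
Hence $|\partial_t\SB|\le\sup_\St|\partial_t\SB(T,\cdot)|\le C$ on $\St$, by the equation at time $T$. Now (\ref{hom}) and the Hessian bound give $|u|^2\le C+C|X|$. Insert this in (\ref{Xb}) and use Gronwall's lemma.
\end{proof}

\section{Dynamics of the Cost Operator}

For a smooth $E$-valued function $X$ of degree zero put
\begin{gather*}
\mathcal K_aX=DX[A_ax]+A_a^*X+\sum_i\Big(\tfrac12D^2X[M_ix,M_ix]+M_i^*DX[M_ix]\Big),\\
\mathcal D_jX=DX[B_jx]+B_j^*X .
\end{gather*}
Then $\mathcal K_a=\mathcal K_0+\sum_ja_j\mathcal D_j$. By It\^o's formula the drift of $\Phi_s^*X(s,x_s)$ is $\Phi_s^*(\partial_sX+\mathcal K_{a_s}X)(s,x_s)$.

Suppose that, for a smooth feedback law $v(t,x)$,
\begin{equation}\label{adj}
\partial_tX+\mathcal K_vX+c(v,x)=0 .
\end{equation}
Then for \emph{every} bounded control $a$, with its flow $\Phi$, and every $y\in\mathcal C$,
\begin{equation}\label{duh}
\begin{split}
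X(t,y)={}&\EE\,\Phi_r^*X(r,\Phi_ry)\\
&+\EE\int_t^r\Phi_s^*\Big\{c(v,\cdot)+\sum_j(v_j-a_{j,s})\mathcal D_jX\Big\}(s,\Phi_sy)\,\dd s .
\end{split}
\end{equation}

Let $\|f\|_n$ be the maximum on $\St$ of the state derivatives of $f$ up to order $n$. Take for $a$ the closed-loop control $v(s,x_s)$ from a point $x\in\St$. Keeping this process fixed, differentiate (\ref{duh}) in $y$ at $y=x$. The factor $v-a$ vanishes along the trajectory, so every surviving term of the sum has a derivative on $v$. By (\ref{mom}), for $n\ge1$,
\begin{equation}\label{tame}
\begin{split}
\|X(t)\|_n\le{}& C_n\|X(r)\|_n\\
&+C_n\int_t^r\Big((1+\|v\|_{n-1})(1+\|v\|_n)+\sum_{l=1}^n\|v\|_l\|X\|_{n+1-l}\Big)\dd s ,
\end{split}
\end{equation}
where $C_n$ does not depend on $v$.

\begin{lemma}\label{loc}
For a smooth terminal cost $g_1$ at time $r$, the Bellman equation has a smooth solution on $[r-\tau,r]$. For a fixed system and running cost, $\tau>0$ depends only on an upper bound for $\|\nabla g_1\|_1$. The gradient of the solution satisfies \eqref{adj} with $v=u$.
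\end{lemma}

\begin{proof}
Let $X^0=\nabla g_1$. Given $X^\nu$, put $v^\nu=U[X^\nu]$ and define, along the closed loop of $v^\nu$,
\[
X^{\nu+1}(t,x)=\EE\Big[\Phi_r^*\nabla g_1(x_r)+\int_t^r\Phi_s^*c(v^\nu(s,x_s),x_s)\dd s\Big].
\]
Extend the data smoothly, with degree zero, to $E\setminus\{0\}$. Differentiability of stochastic flows and the backward Kolmogorov equation \cite{Kun} show that $X^{\nu+1}$ is smooth and solves (\ref{adj}) with $v=v^\nu$. Note that $\|v^\nu\|_n\le C_n(1+\|X^\nu\|_n)$.

For $n=1$, inequality (\ref{tame}) preserves the bound $\|X^\nu\|_1\le2C_1\|\nabla g_1\|_1+1$ on an interval whose length $\tau$ depends only on this bound. Here we take $C_1\ge1$. For $n\ge2$, once the lower norms are bounded, it reads
\[
\|X^{\nu+1}(t)\|_n\le C+C\int_t^r(\|X^\nu\|_n+\|X^{\nu+1}\|_n)\dd s .
\]
By Gronwall's lemma every norm is bounded uniformly in $\nu$ on the same interval.

Apply (\ref{duh}) to $X^{\nu+1}$, with $a$ the closed-loop control of $v^{\nu-1}$, and subtract the definition of $X^\nu$. This gives
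\[
\|X^{\nu+1}(t)-X^\nu(t)\|_0\le C\int_t^r\|X^\nu-X^{\nu-1}\|_0\,\dd s .
\]
So $X^\nu$ converges uniformly, and by interpolation so do all its state derivatives. The limit $X$ solves (\ref{adj}) with $v=u:=U[X]$. The equation then makes it smooth in time.

Put $\SB=\la X,x\ra$ and $Z=\nabla\SB-X$, so that $\la Z,h\ra=\la DX[h],x\ra$. Differentiate (\ref{duh}) once, as above, and pair the result with $x$. The Hessians of $g_1$ and $\ell$ drop out by homogeneity, leaving
\[
\la Z(t,x),h\ra=\EE\int_t^r\sum_jDu_j[\Phi_sh]\,\big\la\partial_{a_j}c(u,x_s)+B_j^*X+DX[B_jx_s],\,x_s\big\ra\dd s .
\]
The first two terms in the bracket cancel by (\ref{law}), and the third gives $\la Z,B_jx_s\ra$. Thus $Z=0$ by Gronwall's lemma, that is, $X=\nabla\SB$. Pairing (\ref{adj}) with $x$ now gives (\ref{hom}).
\end{proof}

\section{Smoothing by Incompatible Measurements}

Assume (\ref{C}). Subtracting scalars from $L_i$ and $F_j$ changes neither $\delta^i$ nor $B_j$, and the same map $A$ retains its form with another $H$. Equation (\ref{bell}) is unaffected, so we may take these matrices traceless. The scalar in (\ref{C}) is then zero. The map $L\mapsto(x\mapsto Lx+xL^*)$ is real linear and preserves commutators. Therefore
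\begin{equation}\label{span}
B_j\in\mathfrak m:=\operatorname{span}_{\mathbb R}\{M_i,[M_i,M_k]\}.
\end{equation}

Throughout this section $\SB$ is a smooth solution on $[t_1,T]$, $t_1\ge0$, whose gradient satisfies (\ref{adj}) with $v=u$. Constants depend on the data but not on $t_1$.

\subsection{A H\"older estimate for the feedback}

\begin{proposition}\label{hol}
There are $\kappa>0$ and $C$ such that for $s,t\in[t_1,T]$ and $x,x'\in\St$
\[
|u(s,x')-u(t,x)|\le C\big(|s-t|+|x'-x|^2\big)^\kappa .
\]
\end{proposition}

\begin{proof}
Define $w(t,x)\in\mathfrak m$ by $w\cdot\zeta=\la X(t,x),\zeta\hat x\ra$ for all $\zeta\in\mathfrak m$. By (\ref{law}) and (\ref{span}) it suffices to estimate $w$. It is bounded by Lemma \ref{apr}. Along the optimal trajectory $\Phi_{t+r}=I+O(r^{1/2})$, so (\ref{duh}) gives
\begin{equation}\label{mart}
w(t,x)=\EE\,w(t+r,x_{t+r})+O(r^{1/2}).
\end{equation}

For $x,x'\in\mathcal C$ introduce the gauge
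\[
\rho(x,x')=\inf_{\zeta\in\mathfrak m}\Big\{|\zeta|+\Big(\frac{|x'-x-\zeta x|}{\tr x}\Big)^{2/3}\Big\}.
\]
Let $\gamma\in(0,\frac12]$ be an exponent to be fixed below. Let $\Lambda$ be the least constant with
\[
|w(t,x')-w(t,x)|\le\Lambda\,\rho(x,x')^\gamma\qquad(t\in[t_1,T],\ x,x'\in\mathcal C).
\]
It is finite, because $w$ is smooth and $|\hat x'-\hat x|\le C\min(1,\rho(x,x'))$. We shall bound it independently of $t_1$.

By homogeneity take $x\in\St$. Let $\rho(x,x')<r\le r_0$, so that
\[
x'=x+\zeta_0x+e_0,\qquad\zeta_0\in\mathfrak m,\quad|\zeta_0|\le r,\quad|e_0|\le r^{3/2}.
\]
The constant $r_0\le1$ is chosen to ensure $\tr x'\ge\frac12$. If $t+r>T$, then (\ref{mart}) up to time $T$ and the smoothness of $g$ give $|w(t,x')-w(t,x)|\le Cr^{1/2}$.

Suppose then that $t+r\le T$ and $w(t,x')\ne w(t,x)$. Let $\eta\in\mathfrak m$ be the unit vector along $w(t,x')-w(t,x)$. Write
\[
\eta=\sum_i\alpha_iM_i+\sum_{i<k}\beta_{ik}[M_i,M_k],\qquad|\alpha|+|\beta|\le C,
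\]
and put $R=4+4K\sum_j|B_j|$.

\emph{Step 1: two records.} Let $W,W'$ be Wiener processes on $[0,1]$ with $W(1)=W'(1)$, conditionally independent given this common value. Run the closed-loop equation on $[t,t+r]$ from $x$ and from $x'$, with the respective output increments
\[
\sqrt r\,W(\sigma),\qquad\sqrt r\,W'(\sigma)+R\alpha r\sigma\qquad(0\le\sigma\le1)
\]
at time $t+r\sigma$. Each equation is solved in the filtration of its own record. Denote the controls by $a,a'$, the final flows by $\Phi,\Phi'$, and the final points by $y,y'$.

By Girsanov's theorem the added drift changes the law of the second record by $O(r^{1/2})$ in total variation. Put $\Delta=w(t+r,y')-w(t+r,y)$. Then (\ref{mart}) gives
\begin{equation}\label{diff}
|w(t,x')-w(t,x)|=\EE\,\Delta\cdot\eta+O(r^{1/2}).
\end{equation}

\emph{Step 2: their separation.} Iterating (\ref{lin}) twice gives
\[
\Phi=I+\sqrt r\sum_iW_i(1)M_i+r\sum_{i,k}M_iM_k\int_0^1W_k\dd W_i+\int_t^{t+r}A_{a_s}\dd s+O(r^{3/2}).
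\]
The same holds for $\Phi'$, with $W',a'$ and the additional term $rR\sum_i\alpha_iM_i$. The terms of order $\sqrt r$ agree. So do the symmetric parts of the double integrals, which depend only on $W(1)$. Let $\mathcal A_{ik}=\frac12\int_0^1(W_k\dd W_i-W_i\dd W_k)$, and define $\mathcal A'$ likewise. We obtain
\begin{equation}\label{sep}
y'-y=r\zeta y+O(r^{3/2}),
\end{equation}
where
\[
\zeta=\frac{\zeta_0}r+R\sum_i\alpha_iM_i+\sum_{i<k}(\mathcal A'_{ik}-\mathcal A_{ik})[M_i,M_k]+\sum_jB_j\,\frac1r\int_t^{t+r}(a'_{j,s}-a_{j,s})\dd s .
\]
By (\ref{span}) we have $\zeta\in\mathfrak m$, and $\zeta=O(1)$. Together with (\ref{mom}) this shows that
\begin{equation}\label{gam}
\rho(y,y')\le r\Gamma,\qquad\Gamma\ge1,\qquad\EE\Gamma\le C_* ,
\end{equation}
for a random variable $\Gamma$ and a constant $C_*$.

Consider the event
\[
\Omega_0=\Big\{\Big|\sum_{i<k}(\mathcal A'_{ik}-\mathcal A_{ik}-R\beta_{ik})[M_i,M_k]\Big|\le1\Big\}.
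\]
By Appendix A its probability is at least a constant $p_0>0$, independent of $\eta$ and $r$. On $\Omega_0$ we have $|\zeta-R\eta|\le R/2$, by the choice of $R$.

\emph{Step 3: semiconcavity.} Integrating the Hessian bound of Lemma \ref{apr} along the segment from $y$ to $y'$ gives
\[
\la X(t+r,y')-X(t+r,y),\,y'-y\ra\le\frac{K|y'-y|^2}{\min(\tr y,\tr y')}=O(r^2).
\]
Insert (\ref{sep}), divide by $r\tr y$, and use $|X|\le K$ and $\hat y'-\hat y=O(r)$. The result is $\Delta\cdot\zeta\le O(r^{1/2})$. On $\Omega_0$ this implies $\Delta\cdot\eta\le\frac12|\Delta|+O(r^{1/2})$. Off $\Omega_0$ we use $\Delta\cdot\eta\le|\Delta|$. By (\ref{diff}), (\ref{gam}) and Jensen's inequality,
\begin{align*}
|w(t,x')-w(t,x)|&\le\Lambda r^\gamma\,\EE\big[(1-\tfrac12 1_{\Omega_0})\Gamma^\gamma\big]+Cr^{1/2}\\
&\le\Lambda r^\gamma(C_*^\gamma-p_0/2)+Cr^{1/2}.
\end{align*}

None of $C,C_*,p_0$ depends on $\gamma$. Fix $\gamma$ so small that $C_*^\gamma\le1+p_0/4$, and let $r$ decrease to $\rho(x,x')$. Pairs with $\rho(x,x')\ge r_0$ are covered by the bound on $w$. Altogether $\Lambda\le(1-p_0/4)\Lambda+C$, and so $\Lambda\le4C/p_0$.

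On $\St$ we have $\rho(x,x')\le|x'-x|^{2/3}$. This proves the estimate in the state with $\kappa=\gamma/3$. The estimate in time follows from it and (\ref{mart}).
\end{proof}

\subsection{A Lipschitz estimate and global solutions}

\begin{proposition}\label{lip}
There is a constant $C$ such that $\|X(t)\|_1\le C$ on $[t_1,T]$.
\end{proposition}

\begin{proof}
Put $N(t)=\max_j\|\mathcal D_jX(t)\|_0$. Fix $t$ and $x_0\in\St$. Use (\ref{duh}) with $r=T$ and the \emph{constant} control $a=u(t,x_0)$. It expresses $X(t,x)$ as
\begin{equation}\label{fro}
\EE\Big[\Phi_T^*\nabla g(\Phi_Tx)+\int_t^T\Phi_s^*c(a,\Phi_sx)\dd s\Big]+\int_t^T\EE\,\Phi_s^*f(s,\Phi_sx)\,\dd s,
\end{equation}
where
\[
f=c(u,\cdot)-c(a,\cdot)+\sum_j(u_j-a_j)\mathcal D_jX,\qquad|f|\le C|u-a|(1+N).
\]
The first term of (\ref{fro}) has bounded $\|\cdot\|_1$ norm by (\ref{mom}).

For the second term, define $h_s(P)=P^*f(s,Px_0)$ for $P\in GL(E)$. At $x=x_0$,
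\[
\mathcal D_j\,\EE\,\Phi_s^*f(s,\Phi_sx)=\frac{\dd}{\dd\theta}\Big|_{\theta=0}\EE\,h_s(\Phi_se^{\theta B_j}).
\]
Since $B_j\in\mathfrak m$, inequality (\ref{ibp}) of Appendix B bounds this by
\[
C(s-t)^{-1}\|h_s(\Phi_s)\|_{L^2}.
\]
Proposition \ref{hol} gives $u(s,\Phi_sx_0)-a=O((s-t)^\kappa)$. Taking the supremum over $x_0$, we obtain
\[
N(t)\le C+C\int_t^T(s-t)^{\kappa-1}(1+N(s))\,\dd s .
\]
Choose $\lambda$ with $C\int_0^\infty\sigma^{\kappa-1}e^{-\lambda\sigma}\dd\sigma\le\frac12$. Multiplying by $e^{\lambda t}$ and taking the supremum over $t$ shows that $N$ is bounded.

By the symmetry of $D^2\SB$, the gradient of $u_j\tr x$ is $z_j-\frac12\mathcal D_jX$. Thus $\|u\|_1$ is bounded. Now (\ref{tame}) with $n=1$ and $v=u$ is linear in $\|X\|_1$, and Gronwall's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{loc} gives a smooth solution near $T$. Suppose it has been continued to $[t_1,T]$. By Proposition \ref{lip}, Lemma \ref{loc} applies to $g_1=\SB(t_1,\cdot)$ with a step $\tau$ independent of $t_1$. The equation makes all time derivatives agree at $t_1$. Finitely many steps reach time zero. The other assertions follow from Lemma \ref{ver}.
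\end{proof}

A number of detectors linear in $d$ is typically enough for all Hamiltonian controls at once.

\begin{corollary}
Let $m\ge2d-1$. For an open dense set, of full measure, of Hermitian $m$-tuples $(L_1,\dots,L_m)$, the conclusions of Theorem \ref{main} hold for all control Hamiltonians.
\end{corollary}

\begin{proof}
The commutators fail to span $\mathfrak{su}(d)$ on an algebraic set, so one spanning tuple suffices. Take $P=|0\ra\la0|$ and, for $1\le b<d$,
\[
R_b=|0\ra\la b|+|b\ra\la0|,\qquad I_b=\ii(|b\ra\la0|-|0\ra\la b|).
\]
Then $[P,R_b]=\ii I_b$, $[P,I_b]=-\ii R_b$, and
\[
[R_b,R_{b'}]=|b\ra\la b'|-|b'\ra\la b|,\qquad[R_b,I_{b'}]=\ii(2\delta_{bb'}P-|b\ra\la b'|-|b'\ra\la b|).
\]
These matrices span $\mathfrak{su}(d)$.
\end{proof}

\section{Application to a Network of Quantum Levels}

Let the vectors of an orthonormal basis be the vertices of a finite simple graph. Give each edge $e=\{p,p'\}$ an observed coupling
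\[
L_e=\varepsilon\big(|p'\ra\la p|\pm|p\ra\la p'|\big),\qquad\varepsilon>0,
\]
with any choice of signs. A single control acts between two distinct vertices $0$ and $b$, with $-\ii F=J:=|b\ra\la0|-|0\ra\la b|$.

\begin{theorem}\label{shock}
Suppose that $0$ and $b$ are at graph distance at least three. Let $H=0$, $z=0$, $\ell=0$, $T=1$ and $g(x)=-4\la b|x|b\ra$, with no unobserved channels. Then for all sufficiently small $\varepsilon>0$ the Bellman equation has no classical solution on $[0,1]\times\St$.
\end{theorem}

\begin{proof}
Without noise the optimal cost has a corner at $|0\ra$. We show that the noise reduces the slope of this corner by only a summable amount over the dyadic time scales. Suppose that $\SB$ is a classical solution. Unless stated otherwise, constants are independent of $\varepsilon\in(0,1]$. This includes the constant $K\ge1$ of Lemma \ref{apr}.

\emph{Step 1: the slope at scale $t$.} If $x=\psi\psi^*$ with $\psi$ real, then $x_s=\psi_s\psi_s^*$, where
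\begin{equation}\label{sse}
\dd\psi=\Big(aJ-\frac12\sum_eL_e^*L_e\Big)\psi\,\dd s+\sum_eL_e\psi\,\dd Y_e .
\end{equation}
The matrices $L_e^*L_e$ are diagonal. For real $\varphi\neq0$ with $\la b|\varphi\ra=0$ define
\begin{gather*}
f(t,\varphi,\theta)=\SB(t,e^{\theta J}\varphi\varphi^*e^{-\theta J}),\\
G(t,\varphi,\theta)=f(t,\varphi,0)-f(t,\varphi,\theta)+C_0|\varphi|^2\theta^2 .
\end{gather*}
By Lemma \ref{apr} we can fix $C_0\ge0$ so that $G$ is convex in $\theta$. Also $|G|\le C|\varphi|^2(|\theta|+\theta^2)$.

Conjugation by $1-2|b\ra\la b|$ changes the signs of $J$ and of the couplings at $b$. These changes are absorbed by reversing the control and the corresponding noises, and the costs are unaffected. Since $\SB$ is the optimal cost, $f$ and $G$ are even in $\theta$. Hence $G$ and $G/\theta$ are nonnegative and nondecreasing for $\theta>0$.

Let $\varphi'$ collect the components of $\varphi$ at the neighbours of $0$. Let $\varphi''$ collect those at distance at least two from $0$. Define
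\begin{gather*}
Q_t=\{\varphi\text{ real}:\ |\varphi|=1,\ \la b|\varphi\ra=0,\ |\varphi'|\le t^{2/5},\ |\varphi''|\le t^{4/5}\},\\
\mu(t)=\inf_{\varphi\in Q_t}\frac{G(t,\varphi,t/8)}{t/8}.
\end{gather*}
The function $\mu$ is bounded. We claim that
\begin{equation}\label{ind}
\mu(t)\ge\tfrac12\quad\Longrightarrow\quad\mu(t/2)\ge\mu(t)-Ct^{3/10}.
\end{equation}

\emph{Step 2: the dynamics on $[t/2,t]$.} Fix $\varphi\in Q_{t/2}$. Let $\varphi_s$ solve (\ref{sse}) from $\varphi$ at time $t/2$, with $a=0$ and with the noise terms of the edges at $b$ omitted. Its component at $b$ stays zero, and $\varphi_s-\varphi=O(t^{1/2})$. The equation for $\varphi_s''$ involves only $\varphi'_s$ and $\varphi''_s$, which are $O(t^{2/5})$. Hence $\varphi_s''-\varphi''=O(t^{9/10})$. Put $\bar\varphi=\varphi_t/|\varphi_t|$. Markov's inequality with exponent ten gives
\begin{equation}\label{exit}
\mathbb P(\bar\varphi\notin Q_t)\le Ct .
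\end{equation}

Now let $\psi_s$ solve (\ref{sse}) from $e^{\theta J}\varphi$, where $|\theta|\le t$, under a control with $|a|\le K$. Put $\theta_s=\theta+\int_{t/2}^sa$. The vector $e^{-\theta_sJ}\psi_s$ solves the uncontrolled equation with coefficients conjugated by $e^{-\theta_sJ}$. This changes the coefficients by $O(t)$.

Every neighbour of $b$ is at distance at least two from $0$. So each omitted noise coefficient satisfies $|L_e\varphi_s|\le|\varphi_s''|=O(t^{4/5})$. The Burkholder and Gronwall inequalities now give
\[
e^{-\theta_tJ}\psi_t-\varphi_t=O(t^{13/10}).
\]
Both $|\psi_s|^2$ and $|\varphi_t|^2$ are $1+O(t^{1/2})$. Since $|X|\le K$, it follows that
\begin{multline}\label{red}
\EE\Big[\int_{t/2}^ta_s^2|\psi_s|^2\dd s+\SB(t,\psi_t\psi_t^*)\Big]\\
=\EE f(t,\varphi_t,0)+\EE\Big[\int_{t/2}^ta_s^2\,\dd s-G(t,\bar\varphi,\theta_t)\Big]+O(t^{13/10}).
\end{multline}
The first term on the right depends on neither $a$ nor $\theta$.

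\emph{Step 3: proof of \eqref{ind}.} Let $a$ be the optimal control from $\varphi$ at time $t/2$. From $e^{tJ/16}\varphi$ use the control $v=\max(|a|,\frac14)$, for which $v^2-a^2\le\frac12(v-|a|)$. With integrals over $[t/2,t]$, put
\[
\beta_0=\int|a|,\qquad\beta=\frac t{16}+\int v\ \ge\frac t8 .
\]
Apply (\ref{id}) and (\ref{red}) to both controls and subtract. As $G$ is even and nondecreasing in $|\theta|$, we get
\[
G(t/2,\varphi,t/16)\ge\EE\Big[G(t,\bar\varphi,\beta)-G(t,\bar\varphi,\beta_0)-\frac12\int(v-|a|)\Big]-Ct^{13/10}.
\]
If $\bar\varphi\in Q_t$, convexity gives
\[
G(t,\bar\varphi,\beta)-G(t,\bar\varphi,\beta_0)\ge(\beta-\beta_0)\frac{G(t,\bar\varphi,\beta)}\beta\ge\mu(t)\Big(\frac t{16}+\int(v-|a|)\Big).
\]
When $\mu(t)\ge\frac12$, the expression under the expectation is therefore at least $\mu(t)t/16$ on this event. On the complement it is at least $-t$. With (\ref{exit}) this proves (\ref{ind}).

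\emph{Step 4: the first scale.} Choose $t_0\le\frac12$ so small that $C\sum_{n\ge0}(2^{-n}t_0)^{3/10}\le\frac14$, with $C$ from (\ref{ind}), and that
\[
\lambda:=4(1-t_0)\la0|\varphi\ra^2\ge2\qquad\text{for all }\varphi\in Q_{t_0}.
\]
For $\varepsilon=0$ the optimal cost from $e^{\theta J}\varphi$ at time $t_0$ is
\[
f_0(\theta)=\frac1{1-t_0}\min_\vartheta\big\{(\vartheta-\theta)^2-\lambda\sin^2\vartheta\big\}.
\]
It is attained by a constant control of modulus at most four. The even function $\vartheta^2-\lambda\sin^2\vartheta$ is strictly decreasing on $[0,\pi/4]$, so it has a minimizer $\vartheta_*\ge\pi/4$. For $\theta=t_0/8$ this yields
\[
f_0(0)-f_0(\theta)\ge\theta(2\vartheta_*-\theta)\ge\theta .
\]
For controls bounded by $\max(K,4)$, the costs with and without noise differ by $O(\varepsilon)$. Thus $\mu(t_0)\ge1-C\varepsilon/t_0$, which is at least $\frac34$ for small $\varepsilon$.

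By (\ref{ind}), $\mu(2^{-n}t_0)\ge\frac12$ for every $n$. On the other hand $G(t,|0\ra,\theta)$ is even in $\theta$, and for our fixed $\varepsilon$ its second derivative is bounded because $\SB$ is classical. This forces $\mu(t)\to0$ as $t\to0$, a contradiction.
\end{proof}

\begin{corollary}
Suppose that all the $L_e$ are skew-symmetric, that $H=0$ and that there are no unobserved channels. The Bellman equation \eqref{bell} has a classical solution for every $\varepsilon>0$, every finite horizon and all smooth costs if and only if the distance from $0$ to $b$ is at most two. In particular, Theorem \ref{main} fails if double commutators are admitted in \eqref{C}.
\end{corollary}

\begin{proof}
At distance one, $J=\pm\varepsilon^{-1}L_e$. At distance two, $J=\pm\varepsilon^{-2}[L_e,L_{e'}]$ for the edges of a shortest path. In both cases Theorem \ref{main} applies. At larger distances Theorem \ref{shock} applies. At distance three, $J=\pm\varepsilon^{-3}[L_e,[L_{e'},L_{e''}]]$.
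\end{proof}

\section{Discussion}

For finite-level systems with quadratic control cost, condition (\ref{C}) makes the diffusive verification theorem of \cite{Bel07} unconditional. The condition involves only the observed couplings and the actuators. It is insensitive to the free Hamiltonian, to losses and to the strength of the measurements. The equation need not be hypoelliptic, since Proposition \ref{lip} uses smoothing only in the control directions. The bounds do depend on the measurement strength. For weak measurements the event $\Omega_0$ is very rare, and the exponent $\kappa$ is correspondingly small.

We have not proved that (\ref{C}) is necessary for a general system. The converse above is confined to networks of levels and uses their reflection symmetry. Counting observations and infinitely many levels are also outside the present results.

\section{Appendix}

\subsection*{A. L\'evy areas with a common endpoint}

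For $m\ge2$, the pair $(W(1),(\mathcal A_{ik})_{i<k})$ is the horizontal Brownian motion at time one on the free nilpotent group of step two. Its density is the heat kernel of the sub-Laplacian, which is strictly positive \cite[Chapter IV]{VSC}. The conditional density of $\mathcal A$ given $W(1)$ is therefore positive, and so is the density of $\mathcal A'-\mathcal A$.

By a finite covering argument, the probability that $\mathcal A'-\mathcal A$ lies in a ball of fixed radius is bounded below, uniformly over centres in a bounded set. This gives the constant $p_0$ in Proposition \ref{hol}. For $m=1$ the event $\Omega_0$ is certain.

\subsection*{B. Integration by parts}

We use the following theorem of Kusuoka and Stroock, in the form given by Kusuoka \cite{KS,Kus}; see also \cite{CD}. Let $V_0,\dots,V_m$ be vector fields of class $C_b^\infty$ on a Euclidean space. Consider the $C_b^\infty$-module generated by $V_1,\dots,V_m$ and their iterated brackets with $V_0,\dots,V_m$. Assume that finitely many of these fields generate it. Let $\xi_s$ solve
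\[
\dd\xi_s=V_0(\xi_s)\dd s+\sum_iV_i(\xi_s)\circ\dd W_i,\qquad\xi_0=\xi .
\]
Take $V=V_i$ and $n=1$, or $V=[V_i,V_k]$ and $n=2$. Then there are random variables $\Theta(s,\xi)$, bounded in $L^2$ uniformly in $0<s\le T$ and $\xi$, such that
\[
V\,\EE h(\xi_s)=s^{-n/2}\,\EE[h(\xi_s)\Theta(s,\xi)]\qquad(h\in C_b^\infty).
\]
On the left, $V$ acts on the initial point.

We deduce the estimate used in Proposition \ref{lip}. For the flow (\ref{lin}) with a constant control $|a|\le K$, and for $\zeta\in\mathfrak m$,
\begin{equation}\label{ibp}
\Big|\frac{\dd}{\dd\theta}\Big|_{\theta=0}\EE\,h(\Phi_se^{\theta\zeta})\Big|\le\frac{C|\zeta|}{s-t}\,\|h(\Phi_s)\|_{L^2},
\end{equation}
with $C$ independent of $a$ and $h$.

To see this, write $P=e^l\omega$ with $\omega\in\operatorname{End}E\setminus\{0\}$ and $l\in\mathbb R$, and treat $a$ as a further coordinate. For $\zeta\in\operatorname{End}E$, the field $P\mapsto\zeta P$ lifts to
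\[
V_\zeta=(\zeta\omega-\pi_\zeta\omega)\cdot\partial_\omega+\pi_\zeta\,\partial_l,\qquad\pi_\zeta=(\zeta\omega)\cdot\omega/|\omega|^2 .
\]
These fields annihilate $|\omega|$ and $a$, and $[V_\zeta,V_{\zeta'}]=-V_{[\zeta,\zeta']}$. Choose a smooth function $\chi(|\omega|,a)$, compactly supported in $(0,\infty)\times\mathbb R^q$ and equal to one when $|\omega|=1$ and $|a|\le K$. Put
\[
V_i=\chi V_{M_i},\qquad V_0=\chi V_{A_a-\frac12\sum_iM_i^2}.
\]
These fields are of class $C_b^\infty$, and on the set $|\omega|=1$, $|a|\le K$ they generate the flow (\ref{lin}).

Every bracket has the form $\chi V_\zeta$, where $\zeta$ is a matrix polynomial in $(\chi,a)$. By Hilbert's basis theorem, finitely many of these matrix polynomials generate all the others over $\mathbb R[\chi,a]$. The polynomial coefficients may be cut off outside the support of $\chi$. The theorem therefore applies and gives (\ref{ibp}) for $h\in C_c^\infty(GL(E))$.

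Both $\Phi_s$ and $\Phi_s^{-1}$ have moments of every order. Truncation thus extends (\ref{ibp}) to smooth $h$ which, together with their first derivatives, grow at most polynomially in $|P|+|P^{-1}|$. The components of $h_s$ in Proposition \ref{lip} have this property once $f(s,\cdot)$ is extended smoothly, with degree zero, to $E\setminus\{0\}$.

\end{document}
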